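\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}

\title{A Short Proof of Ergodicity for \\ Reinforcement Learning Metropolis--Hastings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Reinforcement Learning Metropolis--Hastings is an adaptive sampler whose proposal mean is trained while the chain runs.
Wang, Chen, Kanagawa and Oates proved that it is ergodic by analysing the geometry of its acceptance region and then invoking a general theorem on adaptive MCMC.
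This note gives a short proof that needs neither step.
A small negative power of the target density satisfies a drift condition because of one scalar inequality, and convergence then follows from one linear recursion.
The proof is self-contained and covers the theorem in full.
It also shows that the Lipschitz assumptions on the proposal mean, as a function of the state, can be removed.
\end{abstract}

\section{Introduction}

An adaptive \emph{Markov chain Monte Carlo} (MCMC) method tunes its transition kernel using its own output, so its convergence does not follow from that of the individual kernels.
\citet{wang2025} introduced \emph{Reinforcement Learning Metropolis--Hastings} (RLMH), in which the tuning is done by a policy gradient.
Their main theorem states that RLMH with a Laplace proposal is ergodic, however the policy gradient is estimated.\footnote{This is their Theorem 2. All numbering refers to the May 2024 version, arXiv:2405.13574.}

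Their proof is the only one we know of.
It rests on nine lemmas, an intermediate theorem, and Theorem 3 of \citet{roberts2007}.
Much of the work concerns the region in which proposals are always accepted: its boundary is shown to be a radial graph over the sphere, and a tube around that boundary is shown to have small probability.

We replace this argument with two observations.
First, if the drift function $p^{-1/2}$ is changed to $p^{-s}$ with $s$ small, then all moves to lower density together cost only $O(s)$, whatever the shape of the acceptance region.
Second, the drift condition is needed only to show that the chain is tight, after which Doeblin's argument can be applied directly to the adaptive process.
No convergence theorem for Markov chains or for adaptive MCMC is used.
Section~\ref{sec: methods} recalls the algorithm, Section~\ref{sec: theory} states the results, and Appendix~\ref{app: proofs} contains the complete proofs.

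\subsection{Related Work}

The ingredients come from two lines of research, which we describe in turn.

\subsubsection{Drift Conditions for Metropolis--Hastings}

\citet{roberts1996} and \citet{jarner2000} used the drift function $p^{-1/2}$ for random walk proposals, and \citet{wang2025} extended the latter analysis to quasi-symmetric proposals.
Drift functions $p^{-s}$ with a small exponent are not new: they appear in \citet{fort2003} for random-scan Metropolis samplers, and in \citet{bai2011} in the adaptive setting.
Our contribution is to notice that this device absorbs the asymmetry of the proposal and makes any study of the acceptance boundary unnecessary.
The inward moves in Lemma~\ref{lem: tight} are a version of the cone construction in Theorem 4.3 of \citet{jarner2000}, and our minorisation is the standard one of \citet{mengersen1996}.

\subsubsection{Ergodicity of Adaptive MCMC}

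The idea of comparing an adaptive process with a chain whose parameter has been frozen is taken from \citet{roberts2007}.
That boundedness in probability can yield ergodicity is known from \citet{craiu2015} and \citet{chotard2026}.
Those arguments use the ergodicity of the fixed kernels as an input, whereas our recursion handles mixing and adaptation together.
\citet{laitinen2024} give a self-contained treatment of ergodic averages, mainly for uniformly ergodic kernels.
For RLMH itself, the confinement of the parameter to a ball, the quasi-symmetry of the Laplace proposal, and the Lipschitz dependence of the kernel on the parameter were all observed by \citet{wang2025}; we prove them again below.
The sequel \citet{wang2026} develops gradient-based versions of RLMH and refers to the earlier paper for ergodicity.

\section{Methods}
\label{sec: methods}

Throughout, $p$ denotes both a positive probability density on $\R^d$ and the corresponding measure.
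All sets and functions are Borel measurable, $\|\cdot\|$ is the Euclidean norm, $\hat{x} := x/\|x\|$, and $\|\mu - \nu\|_{\TV} := \sup_A |\mu(A) - \nu(A)|$.

\subsection{Metropolis--Hastings with a Learned Mean}

Let $q_\theta(y|x)$ be a positive proposal density, with distribution $Q_\theta(\cdot|x)$.
The acceptance probability and the density of accepted moves are
\begin{align}
\alpha_\theta(x,y) := \min\left\{1, \frac{p(y)\, q_\theta(x|y)}{p(x)\, q_\theta(y|x)}\right\}, \qquad
a_\theta(x,y) := \min\left\{ q_\theta(y|x), \frac{p(y)}{p(x)} q_\theta(x|y) \right\}, \label{eq: accept}
\end{align}
so that $a_\theta(x,y) = \alpha_\theta(x,y) q_\theta(y|x)$.
The Metropolis--Hastings kernel $P_\theta$ acts by
\begin{align}
(P_\theta f)(x) = f(x) + \int [f(y) - f(x)] \, a_\theta(x,y) \dd y . \label{eq: kernel}
\end{align}
Since $p(x) a_\theta(x,y)$ is symmetric in $(x,y)$, every $P_\theta$ is $p$-invariant.

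The proposal used in RLMH is built from a symmetric positive definite matrix $\Sigma$ and maps $\phi_\theta : \R^d \to \R^d$, indexed by $\theta \in \R^m$.
With $\|z\|_{1,\Sigma} := \|\Sigma^{-1/2} z\|_1$, it is
\begin{align}
q_\theta(y|x) = k(y - \phi_\theta(x)), \qquad k(z) \propto \exp(-\|z\|_{1,\Sigma}) . \label{eq: laplace}
\end{align}

\subsection{Adaptation via Policy Gradient}

RLMH is recalled in Algorithm~\ref{alg: rlmh}.
Let $\mathcal{F}_n$ be the $\sigma$-algebra generated by all random variables drawn before iteration $n$, including any used to estimate gradients.
We use only the following properties of the algorithm: $(x_n,\theta_n)$ is $\mathcal{F}_n$-measurable, and
\begin{align}
\mathbb{P}(x_{n+1} \in \cdot \mid \mathcal{F}_n) = P_{\theta_n}(x_n,\cdot), \qquad \|\theta_{n+1} - \theta_n\| \leq \tau \gamma_n, \qquad \sum_{n \geq 0} \gamma_n < \infty . \label{eq: dynamics}
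\end{align}

\begin{algorithm}[h]
\caption{RLMH; Algorithm 1 of \citet{wang2025}}
\label{alg: rlmh}
\begin{algorithmic}
\Require $x_0 \in \R^d$, $\theta_0 \in \R^m$, clipping level $\tau > 0$, summable learning rates $\gamma_n \geq 0$
\For{$n = 0,1,2,\dots$}
  \State draw $x_{n+1}$ from $P_{\theta_n}(x_n,\cdot)$ by one Metropolis--Hastings step
  \State form any policy gradient estimate $g_n$ from the variables drawn so far
  \State $\theta_{n+1} \gets \theta_n + \gamma_n \, g_n / \max\{1, \|g_n\|/\tau\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Assessment}
\label{sec: theory}

We begin with a drift condition for general proposals.
It asks only that, far from the origin, the sampler has a fixed chance of proposing a point of much higher density.

\begin{lemma}[Drift for general Metropolis--Hastings]
\label{lem: drift}
Let $p$ be positive and continuous, and let $\{P_\theta\}_{\theta \in \Theta}$ be Metropolis--Hastings kernels with positive proposal densities.
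Suppose that there are $\rho \geq 1$ and $\kappa \in (0,1]$ for which:
\begin{enumerate}
\item \emph{(quasi-symmetry)} $q_\theta(x|y) \leq \rho \, q_\theta(y|x)$ for all $x$, $y$ and $\theta$.
\item \emph{(uphill proposals)} For each $T > 1$ there is a closed ball $S_T$ such that, for all $x \notin S_T$ and all $\theta$, we have $Q_\theta(\{y : p(y) \geq T p(x)\} | x) \geq \kappa$.
\end{enumerate}
Set $s := \kappa/(4\rho)$ and $V := p^{-s}$.
Then there are a closed ball $S$ and $b < \infty$ such that $P_\theta V \leq (1 - \kappa/4) V + b \mathrm{1}_S$ for all $\theta \in \Theta$.
\end{lemma}

The proof is in Appendix~\ref{app: drift}.
It works because the loss from downhill moves vanishes as $s \to 0$, while the gain from moves that go far enough uphill does not.

To state the main theorem we need the classes of targets used by \citet{wang2025}.
Let $\mathcal{P}(\R^d)$ consist of the positive, continuously differentiable densities with
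\begin{align}
\lim_{\|x\| \to \infty} \hat{x} \cdot \nabla \log p(x) = -\infty . \label{eq: tail}
\end{align}
Integrating along rays shows that such a density tends to $0$ at infinity.
Let $\mathcal{P}_0(\R^d)$ consist of those $p \in \mathcal{P}(\R^d)$ for which, in addition,
\begin{align}
\limsup_{\|x\| \to \infty} \; \hat{x} \cdot \frac{\nabla p(x)}{\|\nabla p(x)\|} < 0 . \label{eq: cone}
\end{align}
Finally, write $\mathrm{LocLip}_\theta(f) := \limsup_{\vartheta \to \theta} \|f(\vartheta) - f(\theta)\| / \|\vartheta - \theta\|$.

\begin{theorem}[Ergodicity of RLMH]
\label{thm: main}
Let $p \in \mathcal{P}_0(\R^d)$ and let the proposal be \eqref{eq: laplace}.
Suppose that the maps
\[
\theta \mapsto \sup_{x \in \R^d} \|x - \phi_\theta(x)\| \qquad \text{and} \qquad \theta \mapsto \sup_{x \in \R^d} \mathrm{LocLip}_\theta(\vartheta \mapsto \phi_\vartheta(x))
\]
are finite and locally bounded on $\R^m$.
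Then every kernel used in Algorithm~\ref{alg: rlmh} is $p$-invariant and, for any $x_0$, any $\theta_0$ and any method of estimating the policy gradient,
\[
\|\mathrm{Law}(x_n) - p\|_{\TV} \to 0 \qquad \text{as } n \to \infty .
\]
\end{theorem}

The proof is in Appendix~\ref{app: main}.

\begin{remark}[Comparison of hypotheses]
The two maps above are those in conditions (i) and (iii) of Theorem 2 of \citet{wang2025}, and the conclusion is the same.
That theorem also requires each $x \mapsto \phi_\theta(x)$ to be Lipschitz, with a constant that is locally bounded in $\theta$ (their condition (ii)).
Here measurability in $x$ is enough.
\end{remark}

Lemma~\ref{lem: drift} also gives a short proof of the intermediate result of \citet[Theorem 1]{wang2025}.
We record this for completeness; it plays no part in the proof of Theorem~\ref{thm: main}.
Let $A_\theta(x) := \{y : \alpha_\theta(x,y) = 1\}$ and $\partial A_\theta^\delta(x) := \{w + t \hat{w} : w \in \partial A_\theta(x), |t| \leq \delta\}$.

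\begin{proposition}[Simultaneous drift and minorisation]
\label{prop: ssage}
Let $p \in \mathcal{P}(\R^d)$, and let $q_\theta(y|x)$ be positive, jointly continuous in $(\theta,x,y)$ and quasi-symmetric.
Suppose that:
\begin{enumerate}
\item For each $\epsilon > 0$ there is $\delta > 0$ with $\sup_{\theta \in \Theta} Q_\theta(\partial A_\theta^\delta(x)|x) \leq \epsilon$ for all large $\|x\|$.
\item $\liminf_{\|x\| \to \infty} \inf_{\theta \in \Theta} Q_\theta(A_\theta(x)|x) > 0$.
\end{enumerate}
Then there are a continuous $V \geq 1$, a closed ball $S$, $\lambda < 1$ and $b < \infty$ such that $P_\theta V \leq \lambda V + b \mathrm{1}_S$ for all $\theta \in \Theta$.
If $\Theta$ is compact, then $P_\theta(x,\cdot)$ also dominates a fixed positive multiple of the uniform distribution on $S$, for all $x \in S$ and $\theta \in \Theta$.
\end{proposition}

The proof is in Appendix~\ref{app: ssage}.
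The two conclusions together form the property that \citet{wang2025} call SSAGE.
Compactness of $\Theta$ is not listed in their statement, but it is assumed in the minorisation lemma on which their proof relies.

\section{Discussion}

The ergodicity of RLMH does not depend on any regularity of the acceptance region.
The tail conditions on the target serve only to make the chain tight.
The Laplace proposal matters because shifting its mean by a bounded amount changes its density by a bounded factor.
The argument therefore applies unchanged to any even, positive density $k$ whose logarithm is Lipschitz.
It does not cover Gaussian proposals with a learned mean, or the gradient-based samplers of \citet{wang2026}, for which quasi-symmetry can fail.
We have made no attempt to obtain good constants.

\newpage
\appendix

\section*{Appendices}

\section{Proofs}
\label{app: proofs}

Theorem~\ref{thm: main} is proved in Appendices~\ref{app: drift} and~\ref{app: main}, using one fact from calculus that is recalled in Appendix~\ref{app: auxiliary}.
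Appendix~\ref{app: ssage} can be read separately.

\subsection{Proof of Lemma~\ref{lem: drift}}
\label{app: drift}

\begin{proof}[Proof of Lemma~\ref{lem: drift}]
Write $r := p(y)/p(x)$ and $T := \max\{\rho, 2^{1/s}\}$.
Quasi-symmetry gives $\min\{1, r/\rho\} \leq \alpha_\theta(x,y) \leq \rho r$.
We claim that
\begin{align}
\alpha_\theta(x,y) \, (r^{-s} - 1) \leq \rho s - \tfrac{1}{2} \mathrm{1}_{\{r \geq T\}} . \label{eq: scalar}
\end{align}
If $r \leq 1$, the left side is at most $\rho (r^{1-s} - r) \leq \rho s$, since $r^{1-s} \leq s + (1-s) r$ by concavity.
If $1 < r < T$, the left side is negative.
If $r \geq T$, then $\alpha_\theta(x,y) = 1$ and $r^{-s} \leq 1/2$.
This proves \eqref{eq: scalar}.

Since $V(y)/V(x) = r^{-s}$ and $\rho s = \kappa/4$, integrating \eqref{eq: scalar} against $q_\theta(y|x)$ and using \eqref{eq: kernel} gives
\[
\frac{(P_\theta V)(x)}{V(x)} \leq 1 + \frac{\kappa}{4} - \frac{1}{2} Q_\theta(\{y : p(y) \geq T p(x)\} | x) .
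\]
The right side is at most $1 + \kappa/4$ everywhere, and at most $1 - \kappa/4$ outside $S := S_T$.
The result follows with $b := (\kappa/2) \max_S V$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: main}}
\label{app: main}

We work under the hypotheses of Theorem~\ref{thm: main}.
By \eqref{eq: dynamics}, every $\theta_n$ lies in the closed ball $\Theta_0$ with centre $\theta_0$ and radius $\tau \sum_n \gamma_n$.
The two maps in the theorem are bounded on this compact set.
By Lemma~\ref{lem: lipschitz} and the equivalence of norms, there are therefore $M, L < \infty$ with
\[
\|x - \phi_\theta(x)\|_{1,\Sigma} \leq M, \qquad \|\phi_\theta(x) - \phi_\vartheta(x)\|_{1,\Sigma} \leq L \|\theta - \vartheta\|
\]
for all $x \in \R^d$ and $\theta, \vartheta \in \Theta_0$.
The triangle inequality in \eqref{eq: laplace} then gives, for all $x,y \in \R^d$ and $\theta, \vartheta \in \Theta_0$,
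\begin{gather}
e^{-M} k(y-x) \leq q_\theta(y|x) \leq e^{M} k(y-x), \label{eq: compare walk} \\
q_\vartheta(y|x) \geq e^{-L \|\theta - \vartheta\|} q_\theta(y|x) . \label{eq: compare theta}
\end{gather}

\begin{lemma}[Continuity and minorisation]
\label{lem: kernel}
For all $x \in \R^d$ and $\theta, \vartheta \in \Theta_0$,
\[
\|P_\theta(x,\cdot) - P_\vartheta(x,\cdot)\|_{\TV} \leq L \|\theta - \vartheta\| .
\]
Moreover, if $\nu$ is the uniform distribution on a closed ball $K$ of positive radius, there is $\delta \in (0,1)$ such that $P_\theta(x,\cdot) \geq \delta \nu$ for all $x \in K$ and $\theta \in \Theta_0$.
\end{lemma}
\begin{proof}
Let $t := L\|\theta - \vartheta\|$.
By \eqref{eq: accept} and \eqref{eq: compare theta} we have $a_\vartheta \geq e^{-t} a_\theta$.
So, for any set $A$ not containing $x$,
\[
P_\theta(x,A) - P_\vartheta(x,A) = \int_A [a_\theta(x,y) - a_\vartheta(x,y)] \dd y \leq 1 - e^{-t} \leq t .
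\]
Exchanging $\theta$ and $\vartheta$, and taking complements, proves the first claim.
For the second, \eqref{eq: compare walk} gives $a_\theta(x,y) \geq e^{-M} k(y-x) \min\{1, p(y)/p(x)\}$.
This lower bound is positive, continuous and independent of $\theta$, so it has a positive minimum on $K \times K$.
\end{proof}

\begin{lemma}[Tightness]
\label{lem: tight}
We have $\sup_n \mathbb{P}(\|x_n\| > R) \to 0$ as $R \to \infty$.
\end{lemma}
\begin{proof}
We check the hypotheses of Lemma~\ref{lem: drift} for $\Theta = \Theta_0$.
Since $k$ is even, \eqref{eq: compare walk} gives quasi-symmetry with $\rho = e^{2M}$.

For the uphill condition, let $G := \nabla \log p$.
By \eqref{eq: cone} there is $\beta \in (0,1]$ such that $-\hat{y} \cdot G(y) \geq 2\beta \|G(y)\|$ for all large $\|y\|$.
Consider a step $z$ with $\|z + \hat{x}\| \leq \beta/2$, so that $\|z\| \leq 2$, and a point $y = x + tz$ with $t \in [0,1]$.
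Then $\|\hat{y} - \hat{x}\| \leq 2\|y - x\|/\|x\| \leq 4/\|x\|$, and hence $\|z + \hat{y}\| \leq \beta$ when $\|x\| \geq 8/\beta$.
Given $T > 1$, it follows from \eqref{eq: tail} that for all large $\|x\|$, uniformly in $z$ and $t$,
\[
z \cdot G(y) \;\geq\; -\hat{y} \cdot G(y) - \beta \|G(y)\| \;\geq\; -\tfrac{1}{2} \, \hat{y} \cdot G(y) \;\geq\; \log T .
\]
Integrating over $t \in [0,1]$ gives $p(x+z) \geq T p(x)$.
By \eqref{eq: compare walk}, such a step $z$ is proposed with probability at least
\[
\kappa := e^{-M} \, \mathrm{vol}\{z : \|z\| \leq \beta/2\} \, \min_{\|z\| \leq 2} k(z) > 0 ,
\]
which does not depend on $x$, $\theta$ or $T$.

Lemma~\ref{lem: drift} and \eqref{eq: dynamics} now give $\E V(x_{n+1}) \leq (1 - \kappa/4) \E V(x_n) + b$.
By induction, $\E V(x_n) \leq \max\{V(x_0), 4b/\kappa\}$ for all $n$.
Since $V(x) = p(x)^{-s} \to \infty$ as $\|x\| \to \infty$, Markov's inequality completes the proof.
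\end{proof}

It remains to apply Doeblin's argument with the parameter frozen at a late time $N$.

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Invariance was noted after \eqref{eq: kernel}.
Fix $N \in \mathbb{N}$ and a closed ball $K$ of positive radius centred at the origin.
Take $\delta$ and $\nu$ from Lemma~\ref{lem: kernel}, and set
\[
\epsilon_N := L \tau \sum_{j \geq N} \gamma_j, \qquad \eta_K := \sup_n \mathbb{P}(x_n \notin K) + p(K^{\mathrm{c}}) .
\]
For $n \geq N$ and bounded $f : \Theta_0 \times \R^d \to \R$, define
\[
\Delta_n(f) := \E\left[ f(\theta_N, x_n) - \int f(\theta_N,y) \, p(y) \dd y \right], \qquad D_n := \sup_{0 \leq f \leq 1} \Delta_n(f) .
\]
Taking $f(\theta,x) = \mathrm{1}_A(x)$ shows that $\|\mathrm{Law}(x_n) - p\|_{\TV} \leq D_n$, and clearly $D_n \leq 1$.
Now let $0 \leq f \leq 1$ and put
\[
F(\theta,x) := \int f(\theta,y) \, P_\theta(x,\mathrm{d}y), \qquad c(\theta) := \int f(\theta,y) \, \nu(\mathrm{d}y) .
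\]

\smallskip
\noindent\textit{Freezing the parameter:}
Since $\theta_N$ is $\mathcal{F}_n$-measurable and $L\|\theta_n - \theta_N\| \leq \epsilon_N$, Lemma~\ref{lem: kernel} gives
\[
\E[ f(\theta_N,x_{n+1}) \mid \mathcal{F}_n ] = \int f(\theta_N,y) \, P_{\theta_n}(x_n,\mathrm{d}y) \leq F(\theta_N,x_n) + \epsilon_N .
\]
By invariance, $F(\theta,\cdot)$ and $f(\theta,\cdot)$ have the same integral under $p$.
Hence
\begin{align}
\Delta_{n+1}(f) \leq \Delta_n(F) + \epsilon_N . \label{eq: freeze}
\end{align}

\smallskip
\noindent\textit{Splitting the kernel:}
Let $h := (F - \delta c)/(1-\delta)$ when $x \in K$, and $h := F$ otherwise.
Then $0 \leq h \leq 1$, because $(P_\theta(x,\cdot) - \delta\nu)/(1-\delta)$ is a probability measure for $x \in K$.
By construction,
\[
F = \delta c + (1-\delta) h + \delta (F - c) \mathrm{1}_{\{x \notin K\}} .
\]
We have $\Delta_n(c) = 0$, since $c$ does not depend on $x$, and $|F - c| \leq 1$.
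Therefore
\begin{align}
\Delta_n(F) \leq (1-\delta) D_n + \delta \eta_K . \label{eq: split}
\end{align}

\smallskip
\noindent\textit{Conclusion:}
Combining \eqref{eq: freeze} and \eqref{eq: split} gives $D_{n+1} \leq (1-\delta) D_n + \delta \eta_K + \epsilon_N$, and so
\[
\|\mathrm{Law}(x_n) - p\|_{\TV} \leq (1-\delta)^{n-N} + \frac{\epsilon_N}{\delta} + \eta_K \qquad (n \geq N) .
\]
Here $\delta$ depends on $K$ but not on $N$.
Letting $n \to \infty$ and then $N \to \infty$ shows that the upper limit of the left side is at most $\eta_K$.
By Lemma~\ref{lem: tight}, $\eta_K \to 0$ as $K$ increases to $\R^d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop: ssage}}
\label{app: ssage}

\begin{proof}[Proof of Proposition~\ref{prop: ssage}]
The two numbered hypotheses provide $\kappa, \delta > 0$ such that the set $U_\theta(x) := A_\theta(x) \setminus \partial A_\theta^\delta(x)$ satisfies $Q_\theta(U_\theta(x)|x) \geq \kappa$ for all $\theta$ and all large $\|x\|$.
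Given $T > 1$, use \eqref{eq: tail} to choose $R > 0$ such that $p(y) \geq \rho T p(y + \delta \hat{y})$ whenever $\|y\| > R$.

Let $y \in U_\theta(x)$.
If $\|y\| > R$, the segment from $y$ to $y + \delta \hat{y}$ does not meet $\partial A_\theta(x)$, so it stays in $A_\theta(x)$.
Quasi-symmetry then gives $p(y + \delta \hat{y}) \geq p(x)/\rho$, and hence $p(y) \geq T p(x)$.
If $\|y\| \leq R$, then $p(y) \geq \min_{\|w\| \leq R} p(w) \geq T p(x)$ once $\|x\|$ is large.
Thus Lemma~\ref{lem: drift} applies.
Since $p$ is bounded, we may rescale $V$ so that $V \geq 1$, and we may take $S$ to have positive radius.
Finally, if $\Theta$ is compact, the positive continuous function $a_\theta(x,y)$ has a positive minimum on $\Theta \times S \times S$, which gives the minorisation.
\end{proof}

\subsection{Auxiliary Lemma}
\label{app: auxiliary}

The following standard form of the mean value inequality was applied to $f(\vartheta) = \phi_\vartheta(x)$ at the start of Appendix~\ref{app: main}.

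\begin{lemma}[Local and global Lipschitz constants]
\label{lem: lipschitz}
If $f : \R^m \to \R^d$ satisfies $\mathrm{LocLip}_\theta(f) \leq L_0$ at every point $\theta$ of a convex set, then $f$ is $L_0$-Lipschitz on that set.
\end{lemma}
\begin{proof}
Fix $L_1 > L_0$, and call a segment $[u,v]$ in the set \emph{steep} if $\|f(u) - f(v)\| > L_1 \|u - v\|$.
Whenever a steep segment is cut in two, one of the pieces is steep.
If a steep segment exists, repeated bisection therefore gives nested steep segments shrinking to a point $\xi$.
Cutting these at $\xi$ gives arbitrarily short steep segments with endpoint $\xi$.
Then $\mathrm{LocLip}_\xi(f) \geq L_1$, a contradiction.
\end{proof}

\end{document}
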